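\documentclass{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title[Residual connections cannot prevent spectral collapse]{Residual connections cannot prevent spectral collapse in random linear graph neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
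\maketitle

\begin{abstract}
Residual connections are the usual remedy for oversmoothing in graph neural networks (GNNs). For linear GNNs with i.i.d.\ weights, Chen, Lin, Chen, Polyanskiy and Rigollet expressed their effect through Lyapunov exponents and found weight distributions for which exponential oversmoothing disappears. We show that a collapse occurs nevertheless. If the layers are almost surely invertible and no feature channel is frozen, then at almost all layers the features of a residual GNN of width $d$ concentrate on at most $2d$ graph frequencies, and on a single one when the weights have a density. The depth needed is bounded independently of the graph and the input, no moment condition is required, and the number $2d$ is optimal. We also prove that residual connections strictly slow oversmoothing for every symmetric log-concave weight distribution and every step size, and that alternating between two distributions can prevent the collapse.
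\end{abstract}

\tableofcontents

\section{Introduction}

A message-passing graph neural network (GNN) updates the feature of each vertex by mixing it with the features of its neighbors. After many layers the features of different vertices tend to agree, a failure known as \emph{oversmoothing} \cite{LHW18,OS20,CW20}. The most common remedy is a residual connection. We ask how much this remedy can achieve with random weights, if one is free to choose their distribution.

We work in the linear model of Chen, Lin, Chen, Polyanskiy and Rigollet \cite{CLC25}. On a graph with $n$ vertices, the features at layer $t$ form a matrix $x(t)=(x_1(t),\dots,x_n(t))\in\bR^{d\times n}$. Given an aggregation matrix $P\in\bR^{n\times n}$, a step size $\alpha>0$ and i.i.d.\ weights $W^{(t)}\in\bR^{d\times d}$ with law $\bP_W$, the non-residual and residual networks are
\begin{align}
x(t+1)&=W^{(t)}x(t)P^\top, \tag{\textsf{nrs}}\label{eq:nrs}\\
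x(t+1)&=x(t)+\alpha W^{(t)}x(t)P^\top. \tag{\textsf{rs}}\label{eq:rs}
\end{align}
We call the eigenvalues of $P$ \emph{frequencies}. Under \eqref{eq:rs}, the component of the input at frequency $\lambda$ is multiplied by $\Phi_t(\alpha\lambda)$, where
\[
\Phi_t(\beta)=(I+\beta W^{(t-1)})\cdots(I+\beta W^{(0)}).
\]
If $\bE\log^+\|W\|<\infty$, the limit $R(\beta)=\lim_t\|\Phi_t(\beta)\|^{1/t}$ exists almost surely and is deterministic. Suppose also that $P$ is primitive and stochastic, and let $\mu(x)=\sum_i\|x_i-\bar x\|^2/\sum_i\|x_i\|^2$, where $\bar x$ is the mean feature. Theorems 2.4 and 2.5 of \cite{CLC25} state that, almost surely and for almost every input,
\begin{align}
\lim_{t\to\infty}\mu(x_{\rm nrs}(t))^{1/2t}&=\lambda_*:=\max_{\lambda\in\spec(P)\setminus\{1\}}|\lambda|,\label{eq:rate-nrs}\\
\lim_{t\to\infty}\mu(x_{\rm rs}(t))^{1/2t}&\ge\frac{\max_{\lambda\in\spec(P)\setminus\{1\}}R(\alpha\lambda)}{\max_{\lambda\in\spec(P)}R(\alpha\lambda)}.\label{eq:rate-rs}
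\end{align}
Here \eqref{eq:rate-nrs} requires $\lim_t\|W^{(t-1)}\cdots W^{(0)}\|^{1/t}>0$. The bound \eqref{eq:rate-rs} requires a positive denominator and is an equality for diagonalizable $P$. For several families of weights, the same paper shows that the ratio exceeds $\lambda_*$, so that oversmoothing is mitigated, or that it equals $1$, which is interpreted as prevention.

Three questions remain. First, a ratio of $1$ says only that the constant signal does not dominate exponentially fast. Another frequency may take over, or the takeover may be subexponential. Can the weight distribution be designed so that a broad range of frequencies survives? Second, the limits above fix the graph, whereas in practice there are far more vertices than layers and the frequencies are closely spaced. What holds uniformly over graphs? Third, is mitigation a general phenomenon or a property of the examples?

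\medskip
\paragraph{\textbf{Related work}}
Di Giovanni et al.\ \cite{DRC23} showed that a linear residual GNN with one shared symmetric weight matrix is generically dominated by the lowest or the highest frequency. Together with \cite{CLC25}, this is the closest precedent for our main theorem. Roth and Liebig \cite{RL23,Rot26} and Zhang et al.\ \cite{ZDHT25} argue that the dominance of a few components, or loss of rank, is the right notion of oversmoothing. Residual networks have also been analyzed with step sizes that shrink with the depth \cite{DH23}, with connections back to the input layer \cite{SWJS24}, and through the Furstenberg--Kifer description of Lyapunov exponents \cite{Bor26}. Architectures that conserve an energy include \cite{RCR22,ZW26}.

Our proofs borrow several ideas from the theory of random products. The martingale in Lemma~\ref{lem:insert} and its insensitivity to inserted words go back to Furstenberg \cite{Fur63} and Guivarc'h and Raugi \cite{GR85}. The first step of Section~\ref{sec:rigid} adapts Benoist's proof that limit cones are convex \cite{Ben97}, which builds on \cite{AMS95}. For one fixed graph, the normalized features form a random walk on a projective space, as studied in \cite{BQ14}. To treat all graphs at once we use a Markov chain on a compact space of measures, in the spirit of work on directed polymers by Bates and Chatterjee \cite{BC20}.

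\medskip
\paragraph{\textbf{Our contribution}}
We answer the three questions for undirected graphs.
\begin{itemize}
\item \emph{Collapse cannot be designed away.} Unless some channel is never updated, a residual network with invertible i.i.d.\ layers concentrates on at most $2d$ frequencies at almost all layers. This holds even when all frequencies have the same Lyapunov exponent, and when the exponents do not exist.
\item \emph{Collapse is uniform.} One depth works for all graphs, of every size and spectral gap, and for all inputs.
\item \emph{Mitigation is general.} The ratio in \eqref{eq:rate-rs} exceeds $\lambda_*$ for every symmetric log-concave distribution and every $\alpha$.
\end{itemize}
Examples show that $2d$ is optimal and that the collapse theorem fails for independent weights whose distribution alternates with period two.

\medskip
\paragraph{\textbf{Organization}}
Section~\ref{sec:main} states the results and examines particular weight distributions. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl} discusses limitations.

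\section{Main Results}\label{sec:main}

\subsection{Uniform spectral collapse}
Fix a nonempty compact set $\Lambda\subseteq[-1,1]$ of allowed frequencies. The main case is $\Lambda=[-1,1]$.

\begin{assumption}[Aggregation matrix]\label{asp:P}
There are $\pi_1,\dots,\pi_n>0$ with $\pi_iP_{ij}=\pi_jP_{ji}$ for all $i,j$, and $\spec(P)\subseteq\Lambda$.
\end{assumption}

This covers $\mathsf D^{-1}\mathsf A$ and $\mathsf D^{-1/2}\mathsf A\mathsf D^{-1/2}$ for an undirected graph with adjacency matrix $\mathsf A$ and degree matrix $\mathsf D$. Let $\varphi_1,\dots,\varphi_n$ be eigenvectors of $P$ with eigenvalues $\lambda_1,\dots,\lambda_n$, orthonormal for the inner product weighted by $\pi$.

\begin{definition}[Spectral spread]
For $x=\sum_k y_k\varphi_k^\top\ne0$ with $y_k\in\bR^d$, the \emph{spectral distribution} of $x$ is
\[
m_x=\frac{\sum_k\|y_k\|^2\delta_{\lambda_k}}{\sum_k\|y_k\|^2}.
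\]
For a probability measure $m$ on $\Lambda$ and an integer $K\ge1$, set
\[
\Delta_K(m)=\min_{\zeta_1,\dots,\zeta_K\in[-1,1]}\int\min_i|\lambda-\zeta_i|^2\,m(d\lambda)\in[0,1],
\]
and write $\Delta_K(x)=\Delta_K(m_x)$.
\end{definition}

Thus $\Delta_K(x)$ is small when nearly all the energy of $x$ lies in $K$ narrow frequency bands. In the weighted norm, $\Delta_1(x)=\min_\zeta\|xP^\top-\zeta x\|^2/\|x\|^2$, so a small $\Delta_1$ means that aggregation does little more than rescale the features. For stochastic $P$, oversmoothing is the case $\zeta=1$.

\begin{assumption}[Weight matrices]\label{asp:W}
The $W^{(t)}$ are i.i.d.\ with law $\bP_W$, and for each fixed $\lambda\in\Lambda$ the matrix $I+\alpha\lambda W^{(t)}$ is almost surely invertible.
\end{assumption}

This holds with $\Lambda=[-1,1]$ if $\bP_W$ has a density or if $\alpha\|W\|<1$ almost surely. For a fixed graph and $\Lambda=\spec(P)$, it holds for \emph{every} $\bP_W$ and all but countably many $\alpha$, because the expected eigenvalue counting measure of $W$ has countably many atoms.

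Let $S$ be the support of $\bP_W$. Choose a basis of $\bC^d$ in which all $W\in S$ are block upper triangular, with diagonal blocks $W_{[j]}\in\bC^{d_j\times d_j}$, such that each family $\{W_{[j]}:W\in S\}$ has no common invariant subspace other than $0$ and $\bC^{d_j}$.

\begin{assumption}[No frozen channel]\label{asp:frozen}
There is no $j$ such that $W_{[j]}=0$ for all $W\in S$.
\end{assumption}

This holds as soon as some linear combination of matrices in $S$ is invertible. It cannot be omitted, since features in a common kernel of $S$ never change. A frozen channel can store a copy of the input, and so plays the role of the connection to the input layer in \cite{SWJS24}.

\begin{theorem}[Spectral collapse of deep residual GNNs]\label{thm:main}
Suppose that Assumptions~\ref{asp:W} and~\ref{asp:frozen} hold. Let $K=2d$, or $K=1$ if $\bP_W$ has a density. For every $\varepsilon>0$ there is $T=T(\varepsilon,\alpha,\Lambda,\bP_W)$ such that, for every $n$, every $P$ satisfying Assumption~\ref{asp:P} and every $x(0)\neq0$, the dynamics \eqref{eq:rs} satisfy
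\begin{equation}\label{eq:collapse}
\bP\Big(\frac1t\sum_{s=0}^{t-1}\Delta_K(x(s))>\varepsilon\Big)\le e^{-t/T}\qquad\text{for all }t\ge T.
\end{equation}
In particular, $\frac1t\sum_{s<t}\Delta_K(x(s))\to0$ almost surely.
\end{theorem}

The average over layers is needed in a statement that is uniform in the input: with deterministic invertible layers, the input can be chosen to produce any features at one given depth.

Theorem~\ref{thm:main} combines a probabilistic statement and an algebraic one. A \emph{letter} is a matrix polynomial $A(z)=I+\alpha zW$ with $W\in S$. A \emph{word} is a finite product of letters, possibly empty. We write $\rho$ for the spectral radius.

\begin{definition}[Locked frequencies]
A set $E\subseteq\Lambda$ is \emph{locked} if for every word $U$ there is $r\ge0$ such that each $\lambda\in E$ satisfies $\rho(U_{[j]}(\lambda))=r$ for some $j$.
\end{definition}

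\begin{theorem}[Only locked frequencies coexist]\label{thm:select}
Suppose that Assumption~\ref{asp:W} holds and that every locked set has at most $K$ elements. Then the conclusion of Theorem~\ref{thm:main} holds for this $K$.
\end{theorem}

\begin{theorem}[Locked sets are small]\label{thm:rigid}
Under Assumptions~\ref{asp:W} and~\ref{asp:frozen}, a locked set has at most $2d$ elements. If $\bP_W$ has a density, it has at most one.
\end{theorem}

Being locked depends only on the support of $\bP_W$. Adjusting probabilities can equalize the Lyapunov exponents of different frequencies, but it cannot lock them.

The argument also covers the linear forms of GraphSAGE \cite{HYL17} and ChebNet \cite{DBV16}, with or without a residual connection.

\begin{theorem}[Polynomial filters]\label{thm:filter}
Let $L\ge1$ and $x(t+1)=\sum_{k=0}^LW_k^{(t)}x(t)(P^k)^\top$, where the tuples $(W_0^{(t)},\dots,W_L^{(t)})$ are i.i.d.\ with a joint density. Then the conclusion of Theorem~\ref{thm:main} holds with $K=1$ and $\Lambda=[-1,1]$.
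\end{theorem}

\subsection{Weight matrices}\label{sec:weights}

\subsubsection{Planar rotations}
Let $d=2$, $\alpha<1$, and let $W$ be a rotation by a uniform angle $\vartheta$. A layer multiplies the norm of the component at frequency $\lambda$ by $|1+\alpha\lambda e^{i\vartheta}|$, whose logarithm has mean zero. Hence $R(\alpha\lambda)=1$ on all of $[-1,1]$, and Lyapunov exponents favor no frequency on any graph. However, the word $(1+\alpha z)I$ shows that locked sets are single points. By Theorem~\ref{thm:select}, the features collapse onto one frequency.

\subsubsection{Diagonal}
The number $2d$ cannot be lowered. For small $c>0$, perturbing $\frac1n\mathbf 1\mathbf 1^\top$ with $n=2d+1$ gives a symmetric stochastic $P$ with spectrum
\[
\Lambda=\{1\}\cup\{c5^{-k},\,3c5^{-k}:1\le k\le d\}.
\]
The deterministic weight $W=-\diag(5,\dots,5^d)/(2\alpha c)$ satisfies our assumptions. Channel $k$ multiplies the frequencies $c5^{-k}$ and $3c5^{-k}$ by $1/2$ and $-1/2$. If the input in each channel is the sum of these two eigenvectors, then $m_{x(t)}$ is constant and has $2d$ atoms.

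\subsubsection{Log-concave}
Although residual connections do not stop the collapse, they slow oversmoothing in great generality. Call a law \emph{unimodal} if it is a mixture of log-concave laws, each invariant under $W\mapsto-W$. This includes all centered Gaussian laws, whatever their covariance, and all laws with independent symmetric unimodal entries, which are mixtures of uniform laws on boxes.

\begin{theorem}\label{thm:mitigate}
Let $\bP_W$ be unimodal with $\bE\|W\|^2<\infty$, and let $\alpha>0$ and $\lambda\in(-1,1)$.
\begin{itemize}
\item[(i)] For all $t\ge1$ and $y\in\bR^d$, the variable $\|\Phi_t(\alpha\lambda)y\|$ stochastically dominates $|\lambda|^t\|\Phi_t(\alpha)y\|$.
\item[(ii)] $R(\alpha)>0$ and $R(\alpha\lambda)>|\lambda|R(\alpha)$.
\end{itemize}
Consequently, if $P$ is primitive and stochastic with real spectrum, then almost surely and for almost every input, $\lim_t\mu(x_{\rm rs}(t))^{1/2t}>\lambda_*$.
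\end{theorem}

The last conclusion was proved in \cite[Theorem 2.9]{CLC25} for i.i.d.\ Gaussian entries, using an exact formula for $R$. Theorem~\ref{thm:mitigate} also covers, at every step size, the Xavier uniform initialization used in the experiments there.

Symmetry alone is not enough. If $W=\pm I$ with equal probabilities, then $R(\beta)=|1-\beta^2|^{1/2}$. For the simple random walk on a triangle and $\alpha=\sqrt3$, the residual rate is $1/\sqrt8$, which is smaller than $\lambda_*=1/2$.

\subsubsection{Alternating}
Finally, collapse can be prevented by giving up identical distributions.

\begin{proposition}\label{prop:alt}
Let $d$ be even, $\alpha<1$ and $\sigma_t=(-1)^t$. For arbitrary orthogonal matrices $O_t$ of size $d/2$, set
\[
W^{(t)}=\begin{pmatrix}\sigma_tI&O_t\\-O_t^\top&-\sigma_tI\end{pmatrix}.
\]
Under Assumption~\ref{asp:P}, the dynamics \eqref{eq:rs} satisfy $\Delta_K(x(t))\ge\big(\frac{1-\alpha}{1+\alpha}\big)^2\Delta_K(x(0))$ for all $t$ and $K$.
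\end{proposition}

This construction is a residual form of the products used in quantum signal processing \cite{LC17}, and is related to the conservative recurrences of \cite{RCR22,ZW26}. Suppose instead that the $\sigma_t$ are independent fair signs, independent of i.i.d.\ matrices $O_t$. Then $W^2=0$ and the span of $S$ contains $\diag(I,-I)$, so Theorem~\ref{thm:main} applies. The same layers therefore collapse when they are used in random order.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary on the chain of spectral measures}\label{sec:chain}
For $N\geq1$, let $\cQ_N$ be the set of Borel measures $Q$ on $\Lambda$ with values in the Hermitian positive semidefinite $N\times N$ matrices, such that $m_Q:=\tr Q$ is a probability measure. It is compact and metrizable in the weak topology. For a matrix polynomial $U$ and $Q\in\cQ_d$, let $U\cdot Q\in\cQ_d$ be the normalization of the measure $U(\lambda)Q(d\lambda)U(\lambda)^*$, whenever this measure is nonzero.

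Consider the Markov chain $Q_{t+1}=A_t\cdot Q_t$, where $A_t(z)=I+\alpha zW^{(t)}$. If $Q_0$ is proportional to $\sum_ky_ky_k^\top\delta_{\lambda_k}$, with $x(0)=\sum_ky_k\varphi_k^\top$, then $m_{Q_t}=m_{x(t)}$. The graph and the input thus enter only through the starting point.

\begin{lemma}\label{lem:chain}
Under Assumption~\ref{asp:W}, the chain is well defined and Feller, and the following hold.
\begin{itemize}
\item[(i)] If $\nu$ is an extreme point of the set of stationary laws, then $\operatorname{supp}m_Q$ equals a fixed set $E_\nu$ for $\nu$-almost every $Q$.
\item[(ii)] If $|E_\nu|\le K$ for every such $\nu$, then the conclusion of Theorem~\ref{thm:main} holds for this $K$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $Q$. By Fubini's theorem, almost every letter $A$ is invertible at $m_Q$-almost every $\lambda$. For such $A$, the measure $A\cdot Q$ is defined, $m_{A\cdot Q}$ is equivalent to $m_Q$, and $Q'\mapsto A\cdot Q'$ is continuous at $Q$. Dominated convergence gives the Feller property.

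(i) For an open interval $J$ with rational endpoints, the set $\{Q:m_Q(J)>0\}$ and its complement are both absorbing. Conditioning on either preserves stationarity, so this set has $\nu$-measure $0$ or $1$. These countably many sets determine the support of $m_Q$.

(ii) The function $f(Q)=\Delta_K(m_Q)$ is continuous. Its integral vanishes for all extreme stationary laws, hence for all stationary laws by the Krein--Milman theorem. It follows that
\[
\sup_{Q_0\in\cQ_d}\frac1t\sum_{s<t}\bE f(Q_s)\longrightarrow0.
\]
Otherwise, a limit point of the averaged laws of $Q_0,\dots,Q_{t-1}$, along suitable starting points and times $t\to\infty$, would be a stationary law with $\int f>0$.

Choose $T_0$ for which this supremum is at most $\varepsilon/4$. For $t\ge T_0$, cover the first $t$ layers by $b=\lceil t/T_0\rceil$ consecutive blocks of length $T_0$. The average of $f$ over a block lies in $[0,1]$, and its conditional mean given the chain up to the start of the block is at most $\varepsilon/4$. By the Azuma--Hoeffding inequality, the mean of the $b$ block averages exceeds $\varepsilon/2$ with probability at most $e^{-b\varepsilon^2/8}$. Since $bT_0\le2t$, we obtain \eqref{eq:collapse} with $T=\max(T_0,8T_0/\varepsilon^2)$. The almost sure statement follows from the Borel--Cantelli lemma.
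\end{proof}

\subsection{Proof of Theorem~\ref{thm:select}}\label{sec:select}
We compare two facts. Inserting a word deep inside a stationary network does not change the law of its output (Lemma~\ref{lem:insert}). On the other hand, inserting a high power of a word $U$ removes all frequencies except those that $U$ amplifies most (Lemma~\ref{lem:power}).

Let $\cR\subseteq\bC[z]^{d\times d}$ be the $\bC[z]$-module spanned by all words. It is a unital algebra. Since $\bC[z]$ is a principal ideal domain, $\cR$ has a finite basis $B_1,\dots,B_N$, and it is generated as a module by a finite set $F$ of words. Let $c_M\in\bC[z]^N$ be the coordinate vector of $M\in\cR$. The map $M\mapsto c_M$ is linear, hence continuous on elements of bounded degree. For $\Theta\in\cQ_N$, define a finite positive measure on $\Lambda$ by
\[
\Theta[M](d\lambda)=c_M(\lambda)^*\,\Theta(d\lambda)\,c_M(\lambda).
\]
A \emph{test function} is a continuous map $h$ from the probability measures on $\Lambda$ to $[0,1]$. We extend it to finite positive measures by $h(m)=h(m/m(\Lambda))$ and $h(0)=0$. The extension is lower semicontinuous.

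``Almost every word'' of length $l$ refers to the measure $\bP_W^{\otimes l}$. Every set of full measure is dense in $S^l$.

\begin{lemma}\label{lem:insert}
For every stationary law $\nu$ there is a random element $\Theta$ of $\cQ_N$ such that, for every test function $h$ and every word $V$,
\begin{equation}\label{eq:insert}
\bE\,h(\Theta[V])\le\int h(m_Q)\,\nu(dQ).
\end{equation}
\end{lemma}

\begin{proof}
Let $G_t=A_1A_2\cdots A_t$ be a product of i.i.d.\ letters, and let $Q\sim\nu$ be independent of them. Let $\Theta_t\in\cQ_N$ be the normalization of the matrix-valued measure with entries
\[
\tr\big(G_t(\lambda)B_b(\lambda)\,Q(d\lambda)\,B_a(\lambda)^*G_t(\lambda)^*\big),\qquad 1\le a,b\le N.
\]
This measure is almost surely nonzero, because $I\in\cR$ and $G_t\cdot Q$ is almost surely defined. For $M\in\cR$, the measure $\Theta_t[M]$ is a positive multiple of $\tr(G_tMQM^*G_t^*)$. By compactness, $\Theta_t$ converges in law to some $\Theta$ along a subsequence $t_i$.

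Fix $h$ and put $\phi(U)=\int h(\tr UQU^*)\,\nu(dQ)$. The right side of \eqref{eq:insert} is $\phi(I)$. Stationarity gives $\bE\,\phi(UA_1)=\phi(U)$, so $\phi(G_t)$ is a bounded martingale with mean $\phi(I)$. It converges in $L^1$, and therefore $\bE|\phi(G_{t+l})-\phi(G_t)|\to0$ for each $l$. By Jensen's inequality, the functions
\[
\psi_t(V)=\bE\,\phi(G_tV)=\bE\,h(\Theta_t[V])
\]
of a word $V$ of length $l$ converge to the constant $\phi(I)$ in $L^1(\bP_W^{\otimes l})$. Hence $\liminf_i\psi_{t_i}(V)\le\phi(I)$ for almost every $V$. Lower semicontinuity and the portmanteau theorem give \eqref{eq:insert} for these $V$.

By Fatou's lemma, the left side of \eqref{eq:insert} is lower semicontinuous in the letters of $V$. The inequality thus extends to all words.
\end{proof}

The right side of \eqref{eq:insert} does not depend on $V$, so we may use arbitrarily long and unlikely words. For a word $U$ and a probability measure $m$ on $\Lambda$, define
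\[
D_U(m)=\min_{r\ge0}\int\min_j\big|\rho(U_{[j]}(\lambda))-r\big|\,m(d\lambda).
\]
This quantity is continuous in $m$ and in the letters of $U$. The support of $m$ is locked if and only if $D_U(m)=0$ for all words $U$.

\begin{lemma}\label{lem:power}
Let $\Theta\in\cQ_N$, and let $U$ be a word that is invertible at $m_\Theta$-almost every $\lambda$. There are $X_k,Y_k\in F$ such that the measures $\Theta[X_kU^kY_k]$ are nonzero for large $k$ and their normalizations $m_k$ satisfy $D_U(m_k)\to0$.
\end{lemma}

\begin{proof}
Write $\Theta(d\lambda)=\theta(\lambda)m_\Theta(d\lambda)$, with $\theta(\lambda)$ positive semidefinite of trace $1$. The algebra $\cR_\lambda=\cR/(z-\lambda)\cR$ is identified with $\bC^N$ by $M\mapsto c_M(\lambda)$, and $F$ spans it. Define a seminorm on $\cR_\lambda$ by
\[
|M|_\lambda^2=\sum_{X,Y\in F}c_{XMY}(\lambda)^*\,\theta(\lambda)\,c_{XMY}(\lambda).
\]
Its null space is $\mathcal J_\lambda=\{M:\cR_\lambda M\cR_\lambda\subseteq\ker\theta(\lambda)\}$, a proper two-sided ideal. By Gelfand's formula,
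\[
r(\lambda)=\lim_{k\to\infty}|U^k|_\lambda^{1/k}
\]
exists and is the spectral radius of $U$ in $\cR_\lambda/\mathcal J_\lambda$.

\emph{Step 1: identification of $r(\lambda)$.} By the Cayley--Hamilton theorem over $\bC[z]$, the class of any $M\in\cR$ in $\cR_\lambda$ is annihilated by the characteristic polynomial of the matrix $M(\lambda)$. In particular, $r(\lambda)$ is the modulus of an eigenvalue of $U(\lambda)$, and it is positive almost everywhere. We claim that
\begin{equation}\label{eq:block}
r(\lambda)=\rho(U_{[j]}(\lambda))\quad\text{for some }j.
\end{equation}
The spectral radius of an element of a finite-dimensional algebra is attained on a simple module, so $r(\lambda)$ is the spectral radius of $U$ on a simple $\cR_\lambda$-module. The representation $M\mapsto\bigoplus_jM_{[j]}(\lambda)$ of $\cR_\lambda$ is completely reducible. Its kernel consists of nilpotent elements, again by Cayley--Hamilton, and so acts as zero on every simple module. Every simple module therefore occurs in this representation. For $\lambda\neq0$ the simple summands are the blocks, and for $\lambda=0$ the word $U$ acts as the identity. This proves \eqref{eq:block}.

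\emph{Step 2: a uniform bound.} Let $s>0$ and suppose $r(\lambda)\le s$. The minimal polynomial of $U$ in $\cR_\lambda/\mathcal J_\lambda$ has roots $\omega_1,\dots,\omega_q$, with $q\le d$ and $|\omega_i|\le s$. In this quotient, Newton's interpolation formula reads
\[
U^k=\sum_{i=0}^{q-1}\mathsf h_{k-i}(\omega_1,\dots,\omega_{i+1})\prod_{l=1}^{i}(U-\omega_l),
\]
where the complete homogeneous symmetric polynomial $\mathsf h_{k-i}$ has modulus at most $\binom ki s^{k-i}$. The numbers $|U^i|_\lambda$ with $i<d$ are bounded uniformly in $\lambda$, since $\tr\theta(\lambda)=1$. Hence
\begin{equation}\label{eq:unif}
|U^k|_\lambda\le C_s\,k^ds^k\qquad\text{whenever }r(\lambda)\le s\text{ and }k\ge1.
\end{equation}

\emph{Step 3: concentration.} Let $r_*>0$ be the essential supremum of $r$ under $m_\Theta$, and put
\[
Z_k=\int|U^k|_\lambda^2\,m_\Theta(d\lambda)=\sum_{X,Y\in F}\Theta[XU^kY](\Lambda).
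\]
By Fatou's lemma, $\liminf_kZ_k^{1/2k}\ge r_*$. Choose $(X_k,Y_k)$ giving the largest term of this sum. For $0<s<r_*$, \eqref{eq:unif} yields
\[
m_k(\{r\le s\})\le|F|^2C_s^2k^{2d}s^{2k}/Z_k\longrightarrow0.
\]
By \eqref{eq:block}, $D_U(m_k)\le\int(r_*-r)\,dm_k\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
By Lemma~\ref{lem:chain}, it suffices to show that $E_\nu$ is locked for every extreme stationary law $\nu$. Take $\Theta$ from Lemma~\ref{lem:insert}. By Assumption~\ref{asp:W} and Fubini's theorem, almost every word $U$ satisfies the hypothesis of Lemma~\ref{lem:power} for almost every value of $\Theta$.

Fix such a $U$, let $\delta>0$, and take $h=\max(1-D_U/\delta,0)$. Lemma~\ref{lem:power}, Fatou's lemma and \eqref{eq:insert} give
\[
1\le\bE\,\liminf_{k\to\infty}\sum_{X,Y\in F}h(\Theta[XU^kY])\le|F|^2\int h(m_Q)\,\nu(dQ).
\]
Letting $\delta\to0$, we find that $D_U(m_Q)=0$ with positive $\nu$-probability. Whether $D_U(m)$ vanishes depends only on the support of $m$. Thus $D_U(m)=0$ for any fixed $m$ with support $E_\nu$. This holds for almost every word $U$, and by continuity for every word.
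\end{proof}

\subsection{Proofs of Theorems~\ref{thm:rigid}, \ref{thm:main} and~\ref{thm:filter}}\label{sec:rigid}
For complex square matrices $M,M'$, put
\[
\Res(M,M')=\det\big((M\otimes\overline M)\otimes I-I\otimes(M'\otimes\overline{M'})\big).
\]
This is a polynomial in the real and imaginary parts of the entries. It vanishes if $M$ and $M'$ have eigenvalues of equal modulus. It does not vanish on scalar matrices of different moduli.

We use the following standard facts. The real Zariski closure $H$ of a semigroup of invertible matrices is a group. Its Zariski identity component $H^0$ is an irreducible variety and a normal subgroup of finite index (see \cite{BQ16}). As a Lie group, $H$ has finitely many connected components \cite{Whi57}. Finally, in characteristic zero, tensor products of finite-dimensional completely reducible representations of a group are completely reducible \cite{Che55}. We write $f\asymp g$ if $C^{-1}f\le g\le Cf$ for a constant $C$.

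\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $E$ be locked. Suppose first that $\bP_W$ has a density, and let $\lambda,\lambda'\in E$. The polynomial $W\mapsto\Res(I+\alpha\lambda W,I+\alpha\lambda'W)$ vanishes on $S$, which has positive Lebesgue measure, so it vanishes identically. Taking $W=wI$ with $w>0$ small gives $\lambda=\lambda'$.

In the general case we may assume that $E$ is finite. Replace $S$ by its dense subset on which $I+\alpha\lambda W$ is invertible for all $\lambda\in E$. The blocks remain irreducible and nonzero. Let $\Gamma$ be the semigroup of tuples $(U_{[j]}(\lambda))_{j,\,\lambda\in E}$, where $U$ ranges over words. Let $H$ be its real Zariski closure in $\prod_{j,\lambda}\mathrm{GL}_{d_j}(\bC)$. The semigroup $\Gamma^0=\Gamma\cap H^0$ is Zariski dense in $H^0$, and $\Gamma$ meets every coset of $H^0$.

\emph{Step 1: the blocks can be chosen independently of the word.} Restrict each component $(j,\lambda)$ to $H^0$, and list the complex composition factors of all these representations as $\tau_1,\dots,\tau_p$. For $g\in\Gamma^0$, define vectors in $\bR^p$ by
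\[
\kappa(g)=(\log\|\tau_a(g)\|)_a,\qquad \ell(g)=(\log\rho(\tau_a(g)))_a.
\]
We claim that there is a constant $C$ such that, for all $g,g'\in\Gamma^0$,
\begin{equation}\label{eq:add}
\|\ell(g'')-\kappa(g)-\kappa(g')\|\le C\quad\text{for some }g''\in\Gamma^0.
\end{equation}
Let $M_a,M_a'$ be matrices of norm $1$ acting on the space of $\tau_a$. By Burnside's theorem, $\tau_a(H^0)$ spans the full matrix algebra. Since $H^0$ is irreducible, there is $u\in\Gamma^0$ with $M_a\tau_a(u)M_a'\ne0$ for all $a$. For the same reason, there is then $v\in\Gamma^0$ with $\tr(M_a\tau_a(u)M_a'\tau_a(v))\neq0$ for all $a$. By compactness of the set of tuples $(M_a,M_a')_a$, we can take $u,v$ in a fixed finite set and all these traces bounded away from zero. Apply this to the normalizations of $\tau_a(g)$ and $\tau_a(g')$, and put $g''=gug'v$. Then \eqref{eq:add} follows from $|\tr M|/d\le\rho(M)\le\|M\|$.

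Let $\mathcal C$ be the closure of $\{c\,\ell(g):c\ge0,\ g\in\Gamma^0\}$. For positive integers $i,i'$, apply \eqref{eq:add} to $g^{ik}$ and $g'^{\,i'k}$, divide by $k$, and let $k\to\infty$. This gives $i\ell(g)+i'\ell(g')\in\mathcal C$, so $\mathcal C$ is convex.

Because $E$ is locked, $\mathcal C$ is covered by the finitely many subspaces
\[
\{v\in\bR^p:v_{a(\lambda)}\text{ is the same for all }\lambda\in E\},
\]
where each $\tau_{a(\lambda)}$ is a factor of some component $(j(\lambda),\lambda)$. A convex set covered by finitely many subspaces lies in one of them. Fix the corresponding choice of $a(\lambda)$ and $j(\lambda)$. Using also \eqref{eq:add} with $g'$ the identity, we obtain for all $\lambda,\lambda'\in E$
\begin{equation}\label{eq:equal}
\rho(\tau_{a(\lambda)}(g))=\rho(\tau_{a(\lambda')}(g)),\qquad\|\tau_{a(\lambda)}(g)\|\asymp\|\tau_{a(\lambda')}(g)\|\qquad(g\in\Gamma^0).
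\end{equation}

Since $\sum_jd_j=d$, it remains to show that $E_j=\{\lambda\in E:j(\lambda)=j\}$ has at most $2d_j$ elements. Fix $j$ and $\lambda,\lambda'\in E_j$. Write $g_\lambda$ for the $(j,\lambda)$ component of a tuple $g$.

\emph{Step 2: some $W_{[j]}$ is not nilpotent.} We show that the homomorphism
\[
\chi(g)=\log|\det g_\lambda|-\log|\det g_{\lambda'}|
\]
vanishes on $H$. Suppose not. Since $H$ has finitely many components, $d\chi$ is a nonzero conjugation-invariant linear form on the Lie algebra $\mathfrak h$.

The defining representation of $H$ is completely reducible over $\bC$, hence over $\bR$. So is the conjugation action on its real endomorphisms, and thus on $\mathfrak h$. Therefore $\ker d\chi$ has an invariant complement, spanned by an element $X$ that commutes with $H$. By Schur's lemma, $X_\lambda=cI$ and $X_{\lambda'}=c'I$; a component at frequency $0$ is simply zero. As $d\chi(X)\ne0$, we have $\operatorname{Re}c\ne\operatorname{Re}c'$.

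By \eqref{eq:equal}, $\Res(g_\lambda,g_{\lambda'})$ vanishes on $\Gamma^0$, hence on $H^0$. It does not vanish at $e^X\in H^0$, a contradiction.

It follows that $|\det(I+\alpha\lambda W_{[j]})|^2$ is constant on $E_j$ for each $W\in S$. When $W_{[j]}$ is not nilpotent, this is a nonconstant polynomial in $\lambda\in\bR$ of degree at most $2d_j$. Hence $|E_j|\le2d_j$.

\emph{Step 3: every $W_{[j]}$ is nilpotent.} We drop the subscript $[j]$. Each letter has a positive power in $\Gamma^0$. For $\lambda\ne0$, such a power of the unipotent matrix $I+\alpha\lambda W$ has the same invariant subspaces as $W$, as one sees by taking logarithms. So the block remains irreducible under $H^0$, and $\|\tau_{a(\lambda)}(g)\|\asymp\|g_\lambda\|$. The latter also holds for $\lambda=0$.

By \eqref{eq:equal}, $\|g_\lambda\|\asymp\|g_{\lambda'}\|$ on $\Gamma^0$. This extends to $\Gamma$, since each element of $\Gamma$ is brought into $\Gamma^0$ by multiplying it by one of finitely many others. It then extends to the closure $\mathcal S$ of the positive multiples of the pairs $(g_\lambda,g_{\lambda'})$, which is a semigroup.

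By Assumption~\ref{asp:frozen}, there are $W$ and $k\ge1$ with $W^k\ne0=W^{k+1}$. As $t\to\infty$,
\[
\tbinom tk^{-1}(I+\alpha\lambda W)^t\longrightarrow\lambda^k(\alpha W)^k.
\]
So $\mathcal S$ contains a pair $(\lambda^kM,\lambda'^kM)$ with $M\neq0$. By Burnside's theorem, $M'=MW_l\cdots W_1M$ is nonzero for some blocks $W_1,\dots,W_l$ of matrices in $S$. Take $l\ge0$ minimal. All shorter products then vanish, so
\[
M(I+\alpha zW_l)\cdots(I+\alpha zW_1)M=(\alpha z)^lM'.
\]
Hence $\mathcal S$ contains $(\lambda^{2k+l}M',\lambda'^{\,2k+l}M')$. Iterating, we get $|\lambda|^k\asymp|\lambda'|^k$ for arbitrarily large $k$, with a fixed constant. Thus $|\lambda|=|\lambda'|$ and $|E_j|\le2$.
\end{proof}

Theorem~\ref{thm:main} follows at once from Theorems~\ref{thm:select} and~\ref{thm:rigid}.

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Take as letters the polynomials $A(z)=\sum_kW_kz^k$ with coefficients in the support of their law. For fixed $\lambda$, the random matrix $A(\lambda)$ has a density, so it is almost surely invertible. Sections~\ref{sec:chain} and~\ref{sec:select} use the residual form of the letters only through the blocks in $D_U$ and in \eqref{eq:block}.

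Redefine $D_U$ using the moduli of all eigenvalues of $U(\lambda)$ in place of the numbers $\rho(U_{[j]}(\lambda))$. As shown before \eqref{eq:block}, $r(\lambda)$ is one of these moduli. The same proof then gives $\Res(A(\lambda),A(\lambda'))=0$ for all letters $A$ and all $\lambda,\lambda'\in E_\nu$. If $\lambda\neq\lambda'$, the pair $(A(\lambda),A(\lambda'))$ has a joint density, so this is impossible. Hence $|E_\nu|=1$, and Lemma~\ref{lem:chain} applies.
\end{proof}

\subsection{Proofs for Section~\ref{sec:weights}}

\begin{proof}[Proof of Theorem~\ref{thm:mitigate}]
For $a>0$, let $\Psi_t(a)=(aI+W^{(t-1)})\cdots(aI+W^{(0)})$.

\emph{Step 1: integrability.} A symmetric log-concave real variable $\xi$ is either zero or has a density bounded by $1$ outside $(-\frac12,\frac12)$. Hence
\[
\bE\log|1+\xi|\ge-\log2+\int_{-1/2}^{1/2}\log(2|u|)\,du=-\log(2e),
\]
and the same holds for mixtures. For a seminorm $\mathsf p$ on $\bR^{d\times d}$ with $\mathsf p(I)>0$, choose a linear form $f$ with $|f|\le\mathsf p$ and $f(I)=\mathsf p(I)$. Taking $\xi=f(W)/f(aI)$ gives
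\[
\bE\log\mathsf p(aI+W)\ge\log\mathsf p(aI)-\log(2e).
\]
Applying this one factor at a time shows that the log-norm of any product of independent factors $a_sI+W^{(s)}$ with $a_s>0$ is integrable. Since $\log R(\beta)=\lim_t\frac1t\bE\log\|\Phi_t(\beta)\|$ \cite{FK60}, it also shows that $R(\alpha)\ge1/(2e)$.

The case $\lambda=0$ is now clear. For $\lambda\ne0$, put $a=1/\alpha$ and $a'=a/|\lambda|>a$. Then $\Phi_t(\alpha)=\alpha^t\Psi_t(a)$, and by symmetry $\Phi_t(\alpha\lambda)$ has the law of $(\alpha|\lambda|)^t\Psi_t(a')$.

\emph{Step 2: domination.} We use Anderson's inequality \cite{And55} in the following form. If $W$ is symmetric and log-concave, the function $u\mapsto\bP(\mathsf p(uI+W)\le r)$ is even and log-concave, hence nonincreasing for $u\ge0$. This monotonicity passes to mixtures. A seminorm of a product is a seminorm of each factor when the others are fixed. Replacing $a$ by $a'$ one factor at a time, we find that
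\begin{equation}\label{eq:dom}
\mathsf p(\Psi_t(a'))\ \text{ stochastically dominates }\ \mathsf p(\Psi_t(a))
\end{equation}
for every seminorm $\mathsf p$. Taking $\mathsf p(M)=\|My\|$ proves (i).

\emph{Step 3: a uniform gain.} Let $\mathcal A$ be the real unital algebra generated by $S$. It is spanned by products of fewer than $k=d^2$ elements of $S$. Let $\mathsf p$ be a nonzero seminorm on $\mathcal A$ whose square is a quadratic form. Cross terms vanish by symmetry, so
\[
\bE\,\mathsf p(\Psi_k(a))^2=\sum_{l=0}^k\binom kl a^{2(k-l)}\,\bE\,\mathsf p(W^{(l-1)}\cdots W^{(0)})^2.
\]
Some term with $l<k$ is positive, so this expression is strictly increasing in $a$. The two laws in \eqref{eq:dom} therefore differ for $t=k$, and
\[
\gamma(\mathsf p)=\int_0^\infty\Big[\bP\big(\mathsf p(\Psi_k(a'))>r\big)-\bP\big(\mathsf p(\Psi_k(a))>r\big)\Big]\frac{dr}r>0.
\]
The integrand is nonnegative. Its integral over $[e^{-i},e^i]$ is a difference of expectations of truncated logarithms, hence continuous in $\mathsf p$. So $\gamma$ is lower semicontinuous. It is also invariant under scaling of $\mathsf p$, and compactness gives $\gamma\ge c>0$ for all such seminorms.

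Now pass from $\Psi_{bk}(a)$ to $\Psi_{bk}(a')$ by changing $k$ consecutive factors at a time. Conditionally on the products $M$ and $M'$ to the left and right of these factors, the expected log-norm increases by $\gamma(\mathsf p)$, where $\mathsf p(X)=\|MXM'\|_F$. By Step 1, this seminorm is almost surely nonzero on $\mathcal A$. Hence
\[
\bE\log\|\Psi_{bk}(a')\|_F\ge\bE\log\|\Psi_{bk}(a)\|_F+bc,
\]
and $R(\alpha\lambda)\ge e^{c/k}|\lambda|R(\alpha)$. This proves (ii).

Finally, the ratio in \eqref{eq:rate-rs} either equals $1$ or has denominator $R(\alpha)$. In both cases it exceeds $\lambda_*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alt}]
Let $J_t=\sigma_t\diag(I,-I)$, so that $J_{t+1}=-J_t$, and write $W=W^{(t)}$. Direct computation gives $W^2=0$, $W+W^\top=2J_t$ and $W^\top J_t=J_tW$. For real $\beta$, it follows that
\begin{align*}
(I+\beta W)^\top(I+\beta W)&=I+2\beta J_t+2\beta^2J_tW,\\
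(I+\beta W)^\top J_t(I+\beta W)&=J_t+2\beta J_tW.
\end{align*}
Therefore $(I+\beta W)^\top(I+\beta J_{t+1})(I+\beta W)=I+\beta J_t$.

Write $x(t)=\sum_ky_k(t)\varphi_k^\top$. The last identity shows that $y_k(t)^\top(I+\alpha\lambda_kJ_t)y_k(t)$ does not depend on $t$. With $\eta=\frac{1-\alpha}{1+\alpha}$, we obtain
\[
\eta\|y_k(0)\|^2\le\|y_k(t)\|^2\le\eta^{-1}\|y_k(0)\|^2.
\]
Hence $m_{x(t)}\ge\eta^2m_{x(0)}$, which implies the claim.
\end{proof}

\section{Conclusion}\label{sec:concl}

In a linear GNN with i.i.d.\ weights, a residual connection slows oversmoothing for every symmetric log-concave initialization, and it can change which frequencies dominate. With invertible layers and no frozen channel, it cannot keep more than $2d$ narrow frequency bands alive. The depth at which this restriction takes hold is bounded independently of the graph. Preserving a broad spectrum requires further structure, such as a stored copy of the input or a prescribed alternation between layers.

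The analysis has three limitations. First, the depth $T$ in Theorem~\ref{thm:main} comes from compactness, and we have no explicit bound for it. Second, the real spectrum is essential: if $C$ is a cyclic permutation matrix, $P=(I+C)/2$ and $W=-2I/\alpha$, then a residual layer only permutes the vertices and flips the sign. Third, the proofs use linearity. Some nonlinear GNNs avoid oversmoothing in the infinite-width limit \cite{ERHS24}, and our results do not determine which activations can sustain a broad spectrum.

\end{document}
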